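# How many of the largest entries of a sample covariance matrix are asymptotically independent of its Frobenius norm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf S$ be the sample covariance matrix of $n$ observations of a $p$-dimensional vector with iid standardized components, where $p,n\to\infty$. Under moment and growth conditions, Heiny and Kleemann proved that a fixed number $k$ of the largest off-diagonal entries of $\mathbf S$ are asymptotically independent of its Frobenius norm. We determine how far $k$ may grow. Under a finite fourth moment alone, independence holds for all $k=o(p)$. The following converses hold when $p$ grows at most polynomially in $n$. For a standardized Bernoulli distribution with irrational parameter, independence holds only if $k=o(p)$. If $k/p\to\infty$ and $p/n$ tends to zero or infinity, the $k$ largest entries even determine the standardized norm asymptotically. For every sub-Gaussian distribution other than the symmetric Bernoulli one, independence requires $k\log^2(p^2/k)=o(np)$. This condition is also sufficient for Gaussian data and, more generally, for densities $e^{-V}$ with $V''$ continuous and bounded between positive constants.

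## 1. Introduction

High-dimensional tests of independence often combine a statistic that sums over all sample covariances with one that uses only the largest of them. The combination is easy to calibrate when the two parts are asymptotically independent. To detect moderately sparse alternatives, one would like the second part to use a growing number of entries. This paper asks how large that number can be.

Let $X,(X_{it})_{i,t\ge1}$ be iid with $\mathbb E X=0$, $\mathbb E X^2=1$ and $\kappa:=\mathbb E X^4-1<\infty$, and let $p=p_n\to\infty$. With rows $x_i=(X_{i1},\dots,X_{in})^\top$, the sample covariance matrix is
$$\mathbf S=(S_{ij})_{i,j\le p},\qquad S_{ij}=T_{ij}/n,\qquad T_{ij}=\langle x_i,x_j\rangle .$$
Heiny and Kleemann [10, Theorem 2.2] showed that
$$Z_n=\frac{\operatorname{tr}(\mathbf S^2)-\mu_n}{\sigma_n},\qquad \mu_n=\frac pn(n+p+\kappa-1),\qquad \sigma_n^2=4\kappa\frac pn\Big(1+\frac pn\Big)^2+4\frac{p^2}{n^2},$$
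is asymptotically standard normal. Order the $\tilde p=p(p-1)/2$ entries above the diagonal as $S_{(1)}\ge\dots\ge S_{(\tilde p)}$. By [10, Corollary 2.8], $Z_n$ is asymptotically independent of the normalized vector $(S_{(1)},\dots,S_{(k)})$ for fixed $k$, provided that $\mathbb E|X|^{s+\varepsilon}<\infty$ and $p=O(n^{(s-2)/4})$ for some $s\ge4$ and $\varepsilon>0$.

For growing $k$ we find that there is no universal threshold. The answer depends on properties of $X$ that no finite number of moments can detect. Table 1 summarizes the results in terms of
$$\theta_n(k):=\frac{k\log^2(p^2/k)}{np}.$$

| Distribution of $X$ | Growth of $p$ | Asymptotic independence holds | Reference |
|---|---|---|---|
| $s+\varepsilon$ moments, $s\ge4$ | $O(n^{(s-2)/4})$ | if $k$ is fixed | [10] |
| four moments | arbitrary | if $k=o(p)$ | Theorem 2.2 |
| generic finite support | polynomial | if and only if $k=o(p)$ | Theorem 2.3 |
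| sub-Gaussian, $\kappa>0$ | polynomial | only if $\theta_n(k)\to0$ | Theorem 2.5 |
| density $e^{-V}$, $c\le V''\le C$ | polynomial | if and only if $\theta_n(k)\to0$ | Theorem 2.6 |

*Table 1. The Frobenius norm and the $k$ largest off-diagonal entries.*

The contrast is strongest when $p=o(n)$. For Gaussian data, all off-diagonal entries together are then asymptotically independent of $Z_n$. For a coin with irrational bias, the $k$ largest asymptotically determine $Z_n$ as soon as $k/p\to\infty$.

### 1.1. Related literature on sums, extremes and Wishart matrices

Sums and maxima of iid variables are treated by Chow and Teugels [5]. For sample covariances and correlations, asymptotic independence of sum-type and maximum-type statistics was proved in [12, 9, 7], and [10] replaced the maximum by the point process of extremes. Shi [14] gives an abstract form of the Bonferroni argument behind such results. Zhao and Ma [18] consider the sum of a fixed proportion of the largest squared sample correlations. For Gaussian data they show that it is asymptotically independent of finitely many extremes. In all of these results the number of extremes stays bounded in probability, and we are not aware of an earlier determination of its admissible growth for $\mathbf S$.

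A Gaussian Wishart matrix is close in total variation to a matrix with independent entries on and above the diagonal when $p^3=o(n)$ [3, 11]. Bubeck and Ganguly [4] treat the off-diagonal part for log-concave data and note that such an approximation is impossible for atomic distributions. Brennan, Bresler and Huang [2] consider a deterministic subset of the entries. Here the subset is selected by the data, and $p$ may be much larger than $n$.

Our positive results use the characteristic function version of Stein's method [15]. Stein's method has been applied to asymptotic independence before, on Poisson space in [1] and on Wiener space in [16].

### 1.2. Structure of this paper

Section 2 states the results, explains the main difficulties and gives an application to testing. The theorems are proved in Section 3, with the help of lemmas collected in Section 4.

### 1.3. Notation

Limits refer to $n\to\infty$, and $k=k_n\in\{1,\dots,\tilde p\}$. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. The Euclidean, operator, Frobenius and $L^r$ norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_r$. We call $X$ sub-Gaussian if $\mathbb E e^{cX^2}<\infty$ for some $c>0$. Polynomial growth of $p$ means that $p\to\infty$ and $p=O(n^\gamma)$ for some $\gamma>0$.

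## 2. Main results

Let $\mathcal G_k=\sigma(S_{(1)},\dots,S_{(k)})$. Let $\mathcal G_k^*\supset\mathcal G_k$ be generated by these values together with their positions in $\mathbf S$, with ties broken lexicographically. Since $k$ grows, we use a notion of independence that needs no limit distribution.

**Definition 2.1.** For a $\sigma$-field $\mathcal H$ put
$$\Delta_n(\mathcal H)=\sup_{y\in\mathbb R,\ A\in\mathcal H}\big|\mathbb P(Z_n\le y,\,A)-\mathbb P(Z_n\le y)\mathbb P(A)\big|.$$
We call $Z_n$ *asymptotically independent* of $\mathcal H_n$ if $\Delta_n(\mathcal H_n)\to0$. We call it *asymptotically determined* by $\mathcal H_n$ if $Z_n-Y_n\to0$ in probability for some $\mathcal H_n$-measurable $Y_n$.

For fixed $k$, the relation $\Delta_n(\mathcal G_k)\to0$ implies asymptotic independence in the sense of [10].

### 2.1. The range of $k$ that is valid for all distributions

**Theorem 2.2.** *If $\mathbb E X^4<\infty$, $p\to\infty$ and $k=o(p)$, then $\Delta_n(\mathcal G_k^*)\to0$.*

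The next result shows that this range cannot be enlarged, even for bounded $X$. Call $X$ *generic* if it takes finitely many values $v_1,\dots,v_m$ and the only integers $(c_{rs})_{r\le s}$ with
$$\sum_{r\le s}c_{rs}=0\qquad\text{and}\qquad\sum_{r\le s}c_{rs}v_rv_s=0\tag{2.1}$$
are $c_{rs}=0$.

**Theorem 2.3.** *Let $X$ be generic and let $p$ grow polynomially.*

*(a) $\Delta_n(\mathcal G_k)\to0$ if and only if $k=o(p)$.*

*(b) If $k/p\to\infty$ and either $p/n\to0$ or $p/n\to\infty$, then $Z_n$ is asymptotically determined by $\mathcal G_k$.*

**Remark 2.4.** (a) The standardized Bernoulli distribution with irrational parameter $\rho$ is generic. Up to a common factor and shift, its three products $v_rv_s$ are $1-2\rho$, $-\rho$ and $0$.

(b) A generic $X$ can share any finite number of moments with the normal distribution. Perturb the $m\ge3$ nodes of Gauss–Hermite quadrature so that they become algebraically independent. Then solve the Vandermonde system for weights matching the moments of order $0,\dots,m-1$. These weights are positive if the perturbation is small.

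(c) The dependence in Theorem 2.3 is arithmetic. It uses the exact values of the entries, although not their positions.

### 2.2. The range of $k$ for smooth distributions

At greater depth a second obstruction appears, which is visible in a single order statistic.

**Theorem 2.5.** *Let $X$ be sub-Gaussian with $\kappa>0$ and let $p$ grow polynomially.*

*(a) If $\liminf\theta_n(k)>0$, there are $j_n\le k$ with $\liminf\Delta_n(\sigma(S_{(j_n)}))>0$.*

*(b) If $\theta_n(k)\to\infty$, then $Z_n$ is asymptotically determined by $\mathcal G_k$.*

For the following class, which contains the normal distribution, there is no other obstruction.

**Theorem 2.6.** *Let $X$ have density $e^{-V}$, where $V\in C^2(\mathbb R)$ and $0<\inf V''\le\sup V''<\infty$. Let $p$ grow polynomially. Then*
$$\Delta_n(\mathcal G_k^*)\to0\iff\Delta_n(\mathcal G_k)\to0\iff\theta_n(k)\to0 .$$

**Remark 2.7.** Since $\theta_n(k)\le p/n$, the last condition holds for every $k$ if $p=o(n)$. For $p\asymp n$ it reads $k=o(p^2)$. For $p\ge2n$ it reads $k=o\big(np/\log^2(p/n)\big)$. We do not determine the exact threshold for other distributions, such as lattice ones.

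### 2.3. Main challenges in the proofs

Both positive results reduce to showing that a sum of $p$ terms, one for each row, has a small conditional expectation given the largest entries. Each term has size $p^{-1/2}$, and a given row contributes to the $k$ largest entries with probability about $k/p$. Estimating the terms separately therefore stops near $k=\sqrt p$. To go further we need cancellation between the rows.

For Theorem 2.2 we resample a row and keep only the contribution from the case where the old or the new row takes part in the $k$ largest entries. These contributions are almost orthogonal, because deleting another row rarely affects whether this case occurs.

For Theorem 2.6 every row may take part in many of the largest entries, so resampling is of no use. Instead we move each row infinitesimally, in directions that leave its large inner products unchanged. If it has $d$ inner products above $u\sqrt n$, the cost of this restriction is governed by $du^4/n$, which is of order $\theta_n(k)$.

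### 2.4. An application to independence testing

Fix $\beta\in(0,3/4)$ and put $\beta_0=1-\sqrt{1-\beta}$. Let $A_n\in\mathcal G_k^*$ be the rejection event of any test of asymptotic level $\beta_0$. Following [10, Section 2.4], reject the null hypothesis on $A_n\cup\{Z_n>\Phi^{-1}(1-\beta_0)\}$. In the ranges of independence of Theorems 2.2 and 2.6, this test has asymptotic level $\beta$.

Suppose instead that $Z_n$ is asymptotically determined by $\mathcal G_k$, with $Y_n$ as in Definition 2.1. Then the choice $A_n=\{Y_n<\Phi^{-1}(\beta_0)\}$ gives asymptotic level $2\beta_0>\beta$.

## 3. Proofs

Below, $c$ and $C$ are positive constants that do not depend on $n$, and inequalities are claimed for large $n$. All arguments also apply along subsequences. Put
$$y_i=|x_i|^2-n,\qquad \ell_i=\frac{y_i}{\sqrt{\kappa np}},\qquad h_{ij}=\frac1{np}\sum_{s\ne t}X_{is}X_{it}X_{js}X_{jt},$$
with $\ell_i=0$ if $\kappa=0$. Let $L=\sum_i\ell_i$ and $Q=\sum_{i<j}h_{ij}$, and define $W$ and $a,b\ge0$ by
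$$W=aL+bQ,\qquad a^2=\frac{\kappa(n+p)^2}{\kappa(n+p)^2+np},\qquad b^2=1-a^2.$$
By Lemma 4.1, $Z_n-W\to0$ in probability. We have $\mathbb E[h_{12}\mid x_1]=0$, $\mathbb E[LQ]=0$ and $\mathbb EQ^2=(1-1/n)(1-1/p)$. If $\kappa>0$, then $\mathbb EL^2=1$ and
$$a\ge c,\qquad b\le C\sqrt{np}/(n+p).\tag{3.1}$$

For the positive results, set
$$\xi_i=a\ell_i+\frac b2\sum_{j\ne i}h_{ij},\qquad \eta_i=a\ell_i+b\sum_{j\ne i}h_{ij},\qquad W^{(i)}=W-\eta_i,\qquad e_i=e^{\mathrm i\omega W^{(i)}} .$$
Then $W=\sum_i\xi_i$, and $e_i$ does not depend on $x_i$. By Lemma 4.2, if $X$ has all moments, asymptotic independence from $\mathcal H_n$ follows from
$$\sup_{|\omega|\le\omega_0}\mathbb E\Big|\mathbb E\Big[\sum_i\xi_ie_i\,\Big|\,\mathcal H_n\Big]\Big|\to0\qquad\text{for every }\omega_0>0.\tag{3.2}$$
Constants may depend on $\omega_0$.

For the negative results we use Hoeffding's decomposition. If $H_{ij}=H(x_i,x_j)$ is symmetric and square integrable, then
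$$\sum_{i<j}(H_{ij}-\mathbb EH_{12})=(p-1)\sum_i\big(\bar H(x_i)-\mathbb EH_{12}\big)+R,\qquad \mathbb ER^2\le\tilde p\,\mathbb EH_{12}^2,\qquad\mathbb E[RL]=0,\tag{3.3}$$
where $\bar H(x)=\mathbb EH(x,x_2)$. The covariance of this sum with $Q$ is $\tilde p\,\mathbb E[H_{12}h_{12}]$.

Finally, call $z\in\mathbb R^n$ *typical* if
$$\max_t|z_t|\le n^{1/20}\qquad\text{and}\qquad\Big|\sum_t(z_t^r-\mathbb EX^r)\Big|\le n^{11/20},\quad r=1,\dots,4.$$
Call an event *negligible* if its probability is $O(n^{-A})$ for every $A$. For sub-Gaussian $X$, Markov's inequality with high moments shows that the event that $x_1$ is not typical is negligible.

### 3.1. Proof of Theorem 2.2

**Truncation.** Suppose that $X$ is unbounded, so that $\kappa>0$. Let $\hat X$ be the standardized version of $X\mathbf 1_{\{|X|\le K\}}$, and build $\hat\kappa,\hat L,\hat Q$ from it. Then
$$\mathbb E(L-\hat L)^2=\mathbb E\Big(\frac{X^2-1}{\sqrt\kappa}-\frac{\hat X^2-1}{\sqrt{\hat\kappa}}\Big)^2,\qquad \mathbb E(Q-\hat Q)^2\le2\big(1-(\mathbb E X\hat X)^4\big).$$
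Both tend to zero as $K\to\infty$, uniformly in $n$. It therefore suffices to prove the conclusion of Lemma 4.2 for $a\hat L+b\hat Q$ with $K$ fixed. We drop the hats and verify (3.2) for $\mathcal H_n=\mathcal G_k^*$. This $\sigma$-field is still defined from the original rows, which causes no difficulty because each truncated row is a function of the original one.

**Stability of the largest entries.** For $x=(x_1,\dots,x_p)$, let $I(x)$ be the set of indices occurring in the $k$ top pairs. Define $I^{(j)}(x)$ in the same way after deleting row $j$. If $j$ occurs in $m_j$ top pairs, its deletion removes these pairs and adds $m_j$ others. Since $\sum_jm_j=2k$,
$$\sum_j|I(x)\,\triangle\, I^{(j)}(x)|\le\sum_j4m_j=8k.$$
Let $x_1',\dots,x_p'$ be independent copies of the rows, and let $x^i$ be $x$ with $x_i$ replaced by $x_i'$. For $i\ne j$ put
$$\chi_i=\mathbf 1\{i\in I(x)\cup I(x^i)\},\qquad\chi_i^{(j)}=\mathbf 1\{i\in I^{(j)}(x)\cup I^{(j)}(x^i)\}.$$
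As $x^i$ has the law of $x$,
$$\sum_i\mathbb E\chi_i\le4k,\qquad\sum_{i\ne j}\mathbb E\chi_i^{(j)}\le4kp,\qquad\sum_{i\ne j}\mathbb P(\chi_i\ne\chi_i^{(j)})\le16k.\tag{3.4}$$

**Resampling.** Let $D_i=\xi_i(x)-\xi_i(x^i)$, so that $\mathbb E[D_i\mid x]=\xi_i$. Fix $M>1$, let $\psi(r)$ be the point of $[-M/\sqrt p,M/\sqrt p]$ nearest to $r$, and set
$$U_i=e_i\big(D_i-(1-\chi_i)\psi(D_i)\big).$$
If $\chi_i=0$, the top $k$ values and positions of both $x$ and $x^i$ are those obtained after deleting row $i$. Hence, for bounded $\mathcal G_k^*$-measurable $g$, the variable $ge_i(1-\chi_i)$ is invariant under exchanging $x_i$ and $x_i'$. The variable $\psi(D_i)$ changes sign under this exchange. It follows that
$$\mathbb E[\xi_ie_i\mid\mathcal G_k^*]=\mathbb E[U_i\mid\mathcal G_k^*].\tag{3.5}$$
The exchange also changes the sign of $U_i$, so its integral over $(x_i,x_i')$ vanishes.

Define $e_i^{(j)}$ and $D_i^{(j)}$ by omitting from $W^{(i)}$ and $D_i$ all summands involving row $j$. Build $U_i^{(j)}$ from $e_i^{(j)},D_i^{(j)},\chi_i^{(j)}$. It does not depend on $(x_j,x_j')$. Consider the events
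$$E_{ij}=\{\chi_i+\chi_i^{(j)}>0\}\cup\big\{\max(|D_i|,|D_i^{(j)}|)>M/\sqrt p\big\}.$$
By (3.4), Chebyshev's inequality and the moment bounds (4.1), the average of $\mathbb P(E_{ij})$ over $i\ne j$ is at most $C(k/p+M^{-2})$.

Both $U_i$ and $U_i^{(j)}$ vanish outside $E_{ij}$, and $r\mapsto r-\psi(r)$ is 1-Lipschitz. Thus $|U_i|\le|D_i|\mathbf 1_{E_{ij}}$ and
$$|U_i-U_i^{(j)}|\le\Big(|e_i-e_i^{(j)}|\,|D_i|+|D_i-D_i^{(j)}|\Big)\mathbf 1_{E_{ij}}+\frac M{\sqrt p}|\chi_i-\chi_i^{(j)}|.$$
Here $|e_i-e_i^{(j)}|\le\omega_0|\eta_j-bh_{ij}|$. By (4.1), the large bracket has $L^4$ norm at most $C/p$, and $\|D_i\|_4\le C/\sqrt p$. Apply Lemma 4.3 to the independent pairs $(x_i,x_i')$. With the inequalities of Cauchy–Schwarz and Jensen we obtain
$$\mathbb E\Big|\sum_iU_i\Big|^2\le C\Big(\frac kp+\frac1{M^2}\Big)^{1/2}+32M^2\frac kp,$$
where $C$ does not depend on $M$. Letting $n\to\infty$ and then $M\to\infty$, we get (3.2) from (3.5). ∎

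### 3.2. Proof of Theorem 2.3

By (2.1), $v_1^2\ne v_2^2$, so $\kappa>0$. In view of Theorem 2.2 we may assume $k\ge cp$. Since $\mathcal G_k$ increases with $k$, we may also assume $k\le p^{3/2}$.

**A statistic of the largest entries.** For $i\ne j$, let $n_{rs}$ count the $t$ with $\{X_{it},X_{jt}\}=\{v_r,v_s\}$. Then $\sum_{r\le s} n_{rs}=n$ and $\sum_{r\le s} n_{rs}v_rv_s=T_{ij}$. By (2.1), $T_{ij}$ determines all $n_{rs}$. Consequently
$$y_i+y_j=\sum_{r\le s}n_{rs}(v_r^2+v_s^2)-2n$$
is a function of $T_{ij}$, and this function does not depend on $(i,j)$.

Define $u$ by $q:=\bar\Phi(u)=k/p^2$. Then $u\to\infty$ and $u=O(\sqrt{\log n})$. Put $\tilde y_i=y_i/\sqrt{\kappa n}$ and
$$H_{ij}=(\tilde y_i+\tilde y_j)\mathbf 1\{T_{ij}>u\sqrt n\},\qquad Y_n=\frac{\sum_{i<j}(H_{ij}-\mathbb EH_{12})}{(p-1)\sqrt p\,q}.$$
By Lemma 4.5, with probability tending to one fewer than $k$ of the $T_{ij}$, $i<j$, exceed $u\sqrt n$. On this event $Y_n$ coincides with a $\mathcal G_k$-measurable variable.

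**Conditional moments.** Fix $s\in\mathbb R$ and tilt the law of $X$ by a density proportional to $\exp(s(X^2-1)/\sqrt{\kappa n})$. The tilted variable has the form $\mu+\varsigma Y$, where $\mu=O(n^{-1/2})$, $\varsigma=1+O(n^{-1/2})$, and $Y$ is standardized and uniformly bounded.

Let $x_1$ be typical and tilt all coordinates of $x_2$. The event $\{T_{12}>u\sqrt n\}$ becomes $\{\sum_tX_{1t}Y_t>u'\sqrt n\}$ with $u'=u+O(n^{-9/20})$. By Lemma 4.4 its tilted probability is $q(1+o(1))$. Since $\mathbb Ee^{s\tilde y_2}\to e^{s^2/2}$,
$$q^{-1}\,\mathbb E\big[e^{s\tilde y_2}\mathbf 1\{T_{12}>u\sqrt n\}\mid x_1\big]\to e^{s^2/2}$$
along every sequence of typical $x_1$. Convergence of moment generating functions implies convergence of moments. Hence $q^{-1}\mathbb E[\tilde y_2^{\,r}\mathbf 1\{T_{12}>u\sqrt n\}\mid x_1]$ tends to $1,0,1$ for $r=0,1,2$, uniformly in typical $x_1$. The other values of $x_1$ form a negligible event, while $|H_{12}|\le C\sqrt n$ and $q\ge c/p$. Therefore
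$$\|q^{-1}\bar H(x_1)-\tilde y_1\|_2\to0,\qquad\mathbb EH_{12}^2\sim2q.$$

**Conclusion.** By (3.3),
$$Y_n=L+\varepsilon_n+R_n,\qquad\|\varepsilon_n\|_2\to0,\qquad\mathbb ER_n^2\le\frac C{pq}=\frac{Cp}k,\qquad\mathbb E[R_nL]=0.\tag{3.6}$$
Hölder's inequality and (4.1) give
$$|\mathbb E[H_{12}h_{12}]|\le\|H_{12}\|_2\|h_{12}\|_4\,\mathbb P(T_{12}>u\sqrt n)^{1/4}\le Cq^{3/4}/p.$$
Thus $|\mathbb E[Y_nQ]|\le Cq^{1/4}(pq)^{-1/2}\to0$. So $Y_n$ is bounded in $L^2$ and $\mathbb E[Y_nW]=a+o(1)$. Lemma 4.6 and (3.1) prove (a).

Under the assumptions of (b), we have $Y_n-L\to0$ in $L^2$ by (3.6), and $b\to0$ by (3.1). Hence $Z_n-Y_n\to0$ in probability. ∎

### 3.3. Proof of Theorem 2.5

Let $u_0=\max(2C_0,\sqrt{\kappa+2})$, with $C_0$ from Lemma 4.5. Put $u=\max(u_0,\bar\Phi^{-1}(k/p^2))$ and $q=\bar\Phi(u)$. Then $ck\le p^2q\le k$ and $u^2\asymp\log(p^2/k)$, so that
$$pqu^4/n\asymp\theta_n(k).$$
Let $N$ and $s_n$ be as in Lemma 4.5. Since $k\to\infty$, that lemma gives $\mathbb P(N<k)\to1$ and
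$$Y_n:=\frac{N-\mathbb EN}{s_n}=L+\varepsilon_n+\frac{R_n}{s_n},\qquad\|\varepsilon_n\|_2\le\frac{C_0}u\le\frac12,\qquad\frac{\mathbb ER_n^2}{s_n^2}\le\frac C{\theta_n(k)}.\tag{3.7}$$
In particular, $Y_n$ is bounded in $L^2$ and $\mathbb E[Y_nL]\ge1/2$.

If $x_1,x_2$ are typical and $T_{12}>u\sqrt n$, then
$$np\,h_{12}=T_{12}^2-\sum_tX_{1t}^2X_{2t}^2\ge(u^2-\kappa-2)n\ge0.$$
The event that one of these rows is not typical is negligible, and $s_n\ge n^{-C}$. Hence $\mathbb E[Y_nQ]\ge-o(1)$ and $\liminf\mathbb E[Y_nW]>0$.

We apply Lemma 4.6. Each nontrivial event $\{Y_n>z\}$ has the form $\{N\ge j\}=\{S_{(j)}>u/\sqrt n\}$, and those with $j>k$ have uniformly vanishing probability. This proves (a).

In (b) we have $p/n\ge\theta_n(k)\to\infty$, so $b\to0$. Replacing $k$ by $\min(k,\lfloor p\sqrt{np}\rfloor)$ preserves $\theta_n(k)\to\infty$ and ensures $u\to\infty$. Now (3.7) gives $Z_n-Y_n\to0$ in probability. On $\{N<k\}$ the count $N$ equals $\min(N,k)$, which is $\mathcal G_k$-measurable. ∎

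### 3.4. Proof of Theorem 2.6

Here $X$ is sub-Gaussian and $\kappa>0$, so Theorem 2.5 shows that $\theta_n(k)\to0$ is necessary. We assume $\theta_n(k)\to0$ and prove $\Delta_n(\mathcal G_k^*)\to0$.

**Step 1: a deterministic threshold.** Passing to subsequences leaves two cases.

*Case I: $p=o(n)$.* Put $d=p$, $u=1$, $\phi\equiv1$, $J_i=\{j:j\ne i\}$ and $\mathcal H_n=\sigma(T_{ij}:i<j)$.

*Case II: $p\ge cn$.* Then $k=o(p^2)$. Since $\theta_n(p)\to0$, we may assume $k\ge p$. Put $d=4k/p$ and define $u\to\infty$ by $\bar\Phi(u)=d/p$. Choose a smooth $\phi:\mathbb R\to[0,1]$ with $\phi=0$ on $(-\infty,u-1/u]$, $\phi=1$ on $[u,\infty)$ and $|\phi'|\le2u$. Let
$$J_i=\{j\ne i:T_{ij}>(u-2/u)\sqrt n\},\qquad\mathcal H_n=\sigma\big((T_{ij}-u\sqrt n)_+^2:i<j\big).$$
By Lemma 4.5, at least $k$ of the $T_{ij}$, $i<j$, exceed $u\sqrt n$ with probability tending to one. On that event, every event of $\mathcal G_k^*$ agrees with one of $\mathcal H_n$.

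In both cases it suffices to prove (3.2) for $\mathcal H_n$. In both cases we have
$$du^4=o(n),\qquad\log(ep/d)\le Cu^2=O(\log n),\qquad\mathbb P(j\in J_i\mid x_i)\le Cd/p\ \text{ for typical }x_i,\tag{3.8}$$
where the last bound uses Lemma 4.4 in Case II.

For a fixed vector $z$, sub-Gaussianity gives $\|\langle x_j,z\rangle\|_{2r}^2\le Cr|z|^2$. Let $\mathbb E_j$ denote integration over $x_j$. Hölder's inequality with $r=1+\log(ep/d)$ yields, for typical $x_i$ and any $z$ not depending on $x_j$,
$$\mathbb E_j\big[\langle x_j,z\rangle^2\mathbf 1\{j\in J_i\}\big]\le C|z|^2u^2d/p.\tag{3.9}$$

**Step 2: integration by parts.** For a vector field $v=(v_{it})$ on $\mathbb R^{p\times n}$ put
$$\delta(v)=\sum_{i,t}\big(V'(X_{it})v_{it}-\partial_{it}v_{it}\big).$$
Integration by parts gives $\mathbb E[g\,\delta(v)]=\mathbb E\langle\nabla g,v\rangle$ and
$$\mathbb E\,\delta(v)^2=\mathbb E\sum_{i,t}V''(X_{it})v_{it}^2+\mathbb E\operatorname{tr}\big((\nabla v)^2\big)\le C\,\mathbb E|v|^2+\mathbb E\|\nabla v\|_F^2;\tag{3.10}$$
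see [13, Section 1.3] for the Gaussian case. By approximation, these relations hold for locally Lipschitz $g$ and $v$ that grow polynomially together with their derivatives. For complex fields we treat real and imaginary parts separately.

Let $f_1(s)=s$, $f_2(s)=s^2-1$ and
$$\tau_r(s)=e^{V(s)}\int_s^\infty f_re^{-V}=-e^{V(s)}\int_{-\infty}^sf_re^{-V},\qquad r=1,2.$$
Then $V'\tau_r-\tau_r'=f_r$. Let $s_0$ minimize $V$. Moving from $s$ a distance $w$ away from $s_0$ increases $V$ by at least $c|s-s_0|w+cw^2$. This gives
$$|\tau_r(s)|\le C(1+|s|)^{r-1},\qquad|\tau_r'(s)|\le C(1+|s|)^r.$$

Let $M_i$ be the matrix $\sum_{j\ne i}x_jx_j^\top$ with its diagonal set to zero. Define $z_i\in\mathbb R^n$ by
$$z_{it}=\frac{a}{\sqrt{\kappa np}}\tau_2(X_{it})+\frac b{2np}\tau_1(X_{it})(M_ix_i)_t .$$
Neither $(M_ix_i)_t$ nor $e_i$ depends on $X_{it}$. Therefore
$$\delta\big((e_iz_i)_{i\le p}\big)=\sum_i\xi_ie_i.\tag{3.11}$$
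Two applications of the Marcinkiewicz–Zygmund inequality give
$$\|(M_ix_i)_t\|_r\le C_r\sqrt{np},\tag{3.12}$$
also when a further row is omitted from $M_i$.

**Step 3: a field that preserves the large entries.** Let $\Psi_i$ be the diagonal matrix with entries $\phi_{ij}=\phi(T_{ij}/\sqrt n)$, $j\ne i$. Let $A_i$ have rows $\phi_{ij}x_j^\top/\sqrt n$, $j\ne i$. Put
$$G_i=A_iA_i^\top+I-\Psi_i^2,\qquad\Pi_i=A_i^\top G_i^{-1}A_i,$$
the latter wherever $G_i$ is invertible. Since $G_i\succeq A_iA_i^\top$, we have $0\preceq\Pi_i\preceq I$. If $\phi_{ij}=1$, the $j$-th rows of $G_i$ and $A_iA_i^\top$ coincide, and hence $x_j^\top\Pi_i=x_j^\top$.

Fix a Lipschitz function $\zeta$ that vanishes on $(-\infty,1/4]$ and equals one on $[1/2,\infty)$. Set
$$w_i=\zeta(\lambda_{\min}(G_i))\,(I-\Pi_i)z_i,\qquad v_i=z_i-w_i,$$
with $w_i=0$ where $G_i$ is singular. The smallest eigenvalue is a Lipschitz function of the matrix, and $\|G_i^{-1}\|\le4$ where the cutoff is nonzero. So these fields are locally Lipschitz, and almost everywhere
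$$|v_i|+\|\nabla v_i\|_F+|\nabla W^{(i)}|\le n^C(1+|x|)^C.\tag{3.13}$$

We have $\langle w_i,x_j\rangle=0$ whenever $\phi_{ij}=1$. Thus every generator of $\mathcal H_n$ listed in Step 1 has derivative zero along $(e_iw_i)_i$. Integrating by parts against smooth compactly supported functions of these generators shows that $\mathbb E[\delta((e_iw_i)_i)\mid\mathcal H_n]=0$. By (3.10) and (3.11), it remains to prove
$$\sum_i\mathbb E\Big[|v_i|^2\big(1+|\nabla W^{(i)}|^2\big)+\|\nabla v_i\|_F^2\Big]\to0.\tag{3.14}$$

**Step 4: a good event.** Let $B_i$ have rows $x_j^\top/\sqrt n$, $j\in J_i$. Let $\Omega_0$ be the event that all rows are typical and
$$\Big\|\sum_jx_jx_j^\top-pI\Big\|\le C\sqrt{n(n+p)},\qquad\max_i\|B_iB_i^\top-I\|<\tfrac12 .$$
We claim that $\Omega_0^c$ is negligible. By [17, Theorem 4.6.1], an $l\times m$ matrix $B$ of iid copies of $X$ satisfies
$$\|B^\top B-lI\|\le C\big(\sqrt{l(m+r)}+m+r\big)$$
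with probability at least $1-2e^{-r}$. Taking $l=p$ and $m=r=n$ handles the first condition.

For the second, let $m=\min(p-1,\lceil C_1d+\sqrt n\rceil)$ with $C_1$ large. Given a typical $x_i$, the variable $|J_i|$ is binomial with mean at most $Cd$. It exceeds $m$ with probability at most $e^{-\sqrt n}$. By (3.8), $r:=m\log(ep/m)+\sqrt n=o(n)$. The matrix inequality with $l=n$ and a union bound over all sets of $m$ rows prove the claim.

By (3.13), we may therefore restrict the expectations in (3.14) to $\Omega_0$. Setting a diagonal to zero at most doubles the operator norm. So on $\Omega_0$ we have $\|M_i\|\le C\sqrt{n(n+p)}$, also with a further row omitted. By (3.1),
$$\frac b{np}\sqrt{n(n+p)}\le\frac C{\sqrt{np}}.\tag{3.15}$$
Consequently, on $\Omega_0$ both $z_i$ and the gradient of $W^{(i)}$ with respect to any one row have length at most $C/\sqrt p$. In particular, $|\nabla W^{(i)}|\le C$.

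**Step 5: differentiation.** Fix $i$ and a point of $\Omega_0$, and drop the index $i$ from the matrices, from $J_i$ and from $v_i,z_i$. Near this point $\phi_{ij}=0$ for $j\notin J$, so we may restrict $A$, $G$ and $\Psi$ to $J$. Then $A=\Psi B$ and
$$G=I+\Psi(BB^\top-I)\Psi\succ\tfrac12I.$$
Hence, locally, $v=\Pi z=A^\top\lambda$ with $\lambda=G^{-1}Az$. In particular, $|v|+|\lambda|\le C|Bz|$. Differentiating $v=A^\top\lambda$ and $G\lambda=Az$ in a direction $\dot x$ gives
$$\dot v=(I-\Pi)\dot A^\top\lambda+A^\top G^{-1}\big(\dot A(z-v)+2\Psi\dot\Psi\lambda\big)+\Pi\dot z,\qquad\dot A=\Psi\dot B+\dot\Psi B.$$

We bound the Frobenius norm of each term as a linear map of $\dot x$. The map $\dot x\mapsto\dot B^\top\Psi\lambda$ has Frobenius norm at most $|\lambda|$. The map $\dot x\mapsto\dot B(z-v)$ has squared Frobenius norm $|J||z-v|^2/n\le C|J|/(np)$. Next,
$$\dot\phi_{ij}=\phi'(T_{ij}/\sqrt n)\big((B\dot x_i)_j+\langle x_i,\dot x_j\rangle/\sqrt n\big),$$
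so $\dot x\mapsto(\dot\phi_{ij})_{j\in J}$ has operator norm at most $Cu$. For any vector $\nu$, the map $\dot x\mapsto\dot\Psi\nu$ thus has Frobenius norm at most $Cu|\nu|$. We use this with $\nu=\lambda$ and $\nu=B(z-v)$. All remaining matrix factors have bounded operator norm. Altogether, on $\Omega_0$,
$$|v_i|^2+\|\nabla v_i\|_F^2\le C\Big(u^2|B_iz_i|^2+\frac{|J_i|}{np}+\|\Pi_i\nabla z_i\|_F^2\Big).\tag{3.16}$$

**Step 6: expectations.** By (3.8), $\mathbb E[|J_i|\mathbf 1_{\Omega_0}]\le Cd$.

Let $z_i^{(j)}$ be $z_i$ with row $j$ omitted from $M_i$. It does not depend on $x_j$, and $\mathbb E|z_i^{(j)}|^2\le C/p$ by (3.12). On $\Omega_0$, typicality and (3.15) give
$$|\langle x_j,z_i-z_i^{(j)}\rangle|=\frac b{2np}\Big|\sum_t\tau_1(X_{it})X_{jt}^2(T_{ij}-X_{it}X_{jt})\Big|\le\frac{C(|T_{ij}|+1)}{\sqrt{np}}.$$
Applying (3.9) with $z=z_i^{(j)}$ and with $z=x_i$, we obtain
$$\mathbb E\big[|B_iz_i|^2\mathbf 1_{\Omega_0}\big]=\frac1n\sum_{j\ne i}\mathbb E\big[\langle x_j,z_i\rangle^2\mathbf 1\{j\in J_i\}\mathbf 1_{\Omega_0}\big]\le\frac{Cu^2d}{np}.$$

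For the last term in (3.16), write
$$\dot z_i=\operatorname{diag}(\gamma_t)\,\dot x_i+\frac b{2np}\operatorname{diag}(\tau_1(X_{it}))\big(M_i\dot x_i+\dot M_ix_i\big),$$
where $\gamma_t$ is $z_{it}$ with $\tau_1,\tau_2$ replaced by their derivatives. By (3.12), $\mathbb E\gamma_t^4\le C/(np)^2$. On $\Omega_0$ the data matrix has operator norm at most $C\sqrt{n+p}$, so $\|\dot M_i\|\le C\sqrt{n+p}\,|\dot x|$. By (3.15), the second summand is a map of operator norm at most $C/\sqrt{np}$. Since $0\preceq\Pi_i\preceq I$ has rank at most $|J_i|$,
$$\|\Pi_i\nabla z_i\|_F^2\le2\sum_t(\Pi_i^2)_{tt}\gamma_t^2+\frac{C|J_i|}{np}\le2\Big(|J_i|\sum_t\gamma_t^4\Big)^{1/2}+\frac{C|J_i|}{np}.$$
The expectation of the right-hand side over $\Omega_0$ is at most $Cp^{-1}\sqrt{d/n}$.

Summing over $i$, the expression in (3.14) is at most $C\big(du^4/n+\sqrt{d/n}\big)+o(1)$. This tends to zero by (3.8). ∎

## 4. Auxiliary results

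We keep the notation introduced at the beginning of Section 3.

**Lemma 4.1.** *If $\mathbb EX^4<\infty$, then $Z_n-W\to0$ in probability.*

*Proof.* Let $r_{ij}=\sum_t(X_{it}^2-1)(X_{jt}^2-1)$. We have $T_{ii}^2=(n+y_i)^2$ and, for $i\ne j$, $T_{ij}^2=np\,h_{ij}+n+y_i+y_j+r_{ij}$. Summation gives
$$n^2\sigma_n(Z_n-W)=-2\sum_iy_i+2\sum_{i<j}r_{ij}+\sum_i(y_i^2-\kappa n).$$
The first two sums have variances $O(np)$ and $O(np^2)$. The variables $y_1^2/n$ have mean $\kappa$ and converge in distribution to $\kappa\chi_1^2$, so they are uniformly integrable. By the weak law of large numbers for uniformly integrable arrays, the third sum is $o_{\mathbb P}(np)$. Finally, $n^2\sigma_n\ge2np$. ∎

**Lemma 4.2.** *Let $X$ have all moments. Define $W,\xi_i,\eta_i,e_i$ with arbitrary sequences $a,b\ge0$ such that $a^2+b^2=1$, where $a=0$ if $\kappa=0$. Then for $r\ge2$,*
$$\|h_{ij}\|_r\le C_r/p,\qquad\|\ell_i\|_r+\|\xi_i\|_r+\|\eta_i\|_r\le C_r/\sqrt p.\tag{4.1}$$
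*If $\sigma$-fields $\mathcal H_n$ satisfy (3.2), then*
$$\sup_{y\in\mathbb R,\ A\in\mathcal H_n}|\mathbb P(W\le y,\,A)-\Phi(y)\mathbb P(A)|\to0.$$

*Proof.* The Marcinkiewicz–Zygmund inequality gives $\|y_i\|_r+\|T_{ij}\|_{2r}\le C_r\sqrt n$ for $i\ne j$. This bounds $\ell_i$ and $np\,h_{ij}=T_{ij}^2-\sum_tX_{it}^2X_{jt}^2$. Applied conditionally on $x_i$, the same inequality bounds $\sum_{j\ne i}h_{ij}$. This proves (4.1).

Next consider
$$\Gamma:=\sum_i\xi_i\eta_i=a^2\sum_i\ell_i^2+\frac{3ab}2\sum_{i\ne j}\ell_ih_{ij}+\frac{b^2}2\sum_{i\ne j}h_{ij}^2+\frac{b^2}2\sum_{i,j,l\text{ distinct}}h_{ij}h_{il}.$$
The first and third terms have means $a^2$ and $b^2+o(1)$, and variances $O(1/p)$. The variable $\ell_ih_{ij}$ integrates to zero over either of its two rows, so the second term has second moment $O(1/p)$.

For the last term we argue as in Hall [8]. A product of four factors $h$ has mean zero unless every index occurs at least twice. The products with at most three distinct indices contribute $O(1/p)$ to the second moment. The remaining ones are four-cycles, and
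$$\mathbb E[h_{12}h_{23}h_{34}h_{41}]=\binom n2\Big(\frac2{np}\Big)^4.$$
They contribute $O(n^{-2})$. Hence $\Gamma\to1$ in $L^2$.

Take any $A_n\in\mathcal H_n$ and put $\varphi_n(\omega)=\mathbb E[\mathbf 1_{A_n}e^{\mathrm i\omega W}]$. We have $W=\sum_i\xi_i$ and $e^{\mathrm i\omega W}-e_i=\mathrm i\omega\eta_ie^{\mathrm i\omega W}+O(\omega^2\eta_i^2)$. Therefore, locally uniformly in $\omega$,
$$\varphi_n'(\omega)=-\omega\,\mathbb E[\mathbf 1_{A_n}\Gamma e^{\mathrm i\omega W}]+\mathrm i\,\mathbb E\Big[\mathbf 1_{A_n}\sum_i\xi_ie_i\Big]+O(p^{-1/2})=-\omega\varphi_n(\omega)+o(1).$$
It follows that $\varphi_n(\omega)-\mathbb P(A_n)e^{-\omega^2/2}\to0$. Along subsequences on which $\mathbb P(A_n)$ stays away from zero, the conditional distribution function of $W$ given $A_n$ converges uniformly to $\Phi$, by the theorems of Lévy and Pólya. Along subsequences with $\mathbb P(A_n)\to0$ there is nothing to prove. ∎

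The next lemma is a standard discrete analogue of (3.10), in the spirit of the Efron–Stein inequality [6].

**Lemma 4.3.** *Let $U_i$ and $U_i^{(j)}$ be square integrable functions of $p$ independent random elements, and let $\mathbb E_j$ integrate over the $j$-th element. Suppose that $\mathbb E_iU_i=0$ and that $U_i^{(j)}$ does not depend on the $j$-th element. Then*
$$\mathbb E\Big|\sum_iU_i\Big|^2\le\sum_i\mathbb E|U_i|^2+\sum_{i\ne j}\mathbb E|U_i-U_i^{(j)}|^2.$$

*Proof.* The $\mathbb E_j$ are commuting orthogonal projections in $L^2$. For $i\ne j$ this gives $\langle U_i,U_j\rangle=\langle U_i-\mathbb E_jU_i,\,U_j-\mathbb E_iU_j\rangle$. Now use $\|U_i-\mathbb E_jU_i\|_2\le\|U_i-U_i^{(j)}\|_2$ and $2st\le s^2+t^2$. ∎

We need a moderate deviation expansion that shows how the tail of a weighted sum depends on the weights. The proof uses Cramér's classical change of measure.

**Lemma 4.4.** *Let $Y,Y_1,Y_2,\dots$ be iid with mean zero, variance one and $\mathbb Ee^{Y^2/K^2}\le2$, where $K$ is fixed. Let $z$ be typical, $y=|z|^2-n$ and $1\le u\le\log n$. Uniformly in $z$, $u$ and the law of $Y$,*
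$$\mathbb P\Big(\sum_tz_tY_t>u\sqrt n\Big)=\bar\Phi(u)\exp\Big(\frac{\mathbb EX^3\,\mathbb EY^3\,u^3}{6\sqrt n}\Big)\Big\{1+\frac{u^2y}{2n}+O\Big(\frac u{\sqrt n}+\frac{|y|}n\Big)\Big\}.$$
*In particular, this probability is $\bar\Phi(u)(1+o(1))$.*

*Proof.* Let $\Lambda(\lambda)=\sum_t\log\mathbb Ee^{\lambda z_tY}$. For $0\le\lambda\le2u/\sqrt n$ we have $\max_t|\lambda z_t|\to0$. Taylor expansion and typicality give
$$\Lambda(\lambda)=\frac{\lambda^2|z|^2}2+\frac{\lambda^3\mathbb EY^3}6\sum_tz_t^3+O(n\lambda^4),\quad\Lambda'(\lambda)=\lambda|z|^2+O(n\lambda^2),\quad\Lambda''(\lambda)=|z|^2+O(n\lambda).$$
So $\Lambda'(\lambda)=u\sqrt n$ has a solution $\lambda=u\sqrt n/|z|^2+O(u^2/n)$ in this range. For this solution,
$$\Lambda(\lambda)-\lambda u\sqrt n=-\frac{u^2}2+\frac{u^2y}{2n}+\frac{\mathbb EX^3\,\mathbb EY^3\,u^3}{6\sqrt n}+o(n^{-1/2}),$$
$$w:=\lambda\sqrt{\Lambda''(\lambda)}=u\big(1+O(u/\sqrt n+|y|/n)\big).$$

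Under the tilted measure, the Berry–Esseen error for $\sum_tz_tY_t$ is $O(n^{-3/2}\sum_t|z_t|^3)=O(n^{-1/2})$. The function $s\mapsto e^{-ws}\mathbf 1_{\{s>0\}}$ has total variation two. Hence the probability in question equals
$$e^{\Lambda(\lambda)-\lambda u\sqrt n}\big(m(w)+O(n^{-1/2})\big),\qquad m(w)=\int_0^\infty e^{-ws}\,d\Phi(s)=e^{w^2/2}\bar\Phi(w).$$
The claim follows from $m(u)\asymp1/u$, $|(\log m)'(w)|\le1/w$ and $(u^2y/n)^2=o(n^{-1/2})$. ∎

**Lemma 4.5.** *Let $X$ be sub-Gaussian with $\kappa>0$, and let $1\le u=O(\sqrt{\log n})$. Put $q=\bar\Phi(u)$ and $N=\#\{i<j:T_{ij}>u\sqrt n\}$. Then $\mathbb EN\sim p^2q/2$ and*
$$N-\mathbb EN=s_n(L+\varepsilon_n)+R_n,\qquad s_n\sim\tfrac12qu^2\sqrt{\kappa p^3/n},$$
*where $\|\varepsilon_n\|_2\le C_0/u$, $\mathbb ER_n^2\le p^2q$ and $\mathbb E[R_nL]=0$ for large $n$. The constant $C_0$ depends only on the law of $X$. If $p^2q\to\infty$, then $N/\mathbb EN\to1$ in probability.*

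*Proof.* Put $q_0=q\exp((\mathbb EX^3)^2u^3/(6\sqrt n))$, so that $q_0\sim q\ge n^{-C}$. The event that $x_1$ is not typical is negligible. Lemma 4.4 therefore gives
$$\Big\|q_0^{-1}\,\mathbb P(T_{12}>u\sqrt n\mid x_1)-1-\frac{u^2y_1}{2n}\Big\|_2\le\frac{Cu}{\sqrt n}.$$
Apply (3.3) to $H_{ij}=\mathbf 1\{T_{ij}>u\sqrt n\}$ and take $s_n=\frac12(p-1)q_0u^2\sqrt{\kappa p/n}$. The centered errors from different rows are independent, so $\|s_n\varepsilon_n\|_2\le Cp^{3/2}q_0u/\sqrt n$. Finally,
$$\frac{\operatorname{Var}N}{(\mathbb EN)^2}\le C\Big(\frac{u^4}{np}+\frac1{p^2q}\Big).\qquad∎$$

**Lemma 4.6.** *Let $Y_n$ be centered and bounded in $L^2$, with $\liminf\mathbb E[WY_n]>0$. Then*
$$\liminf_n\ \sup_{y,z}\big|\mathbb P(Z_n\le y,\,Y_n>z)-\mathbb P(Z_n\le y)\mathbb P(Y_n>z)\big|>0.$$

*Proof.* Otherwise, by tightness and Lemma 4.1, $(W,Y_n)$ converges in distribution along a subsequence to an independent pair $(Z,Y)$. Here $Z$ is standard normal by [10, Theorem 2.2]. Since $\mathbb EW^2\to1$, the variables $W^2$ are uniformly integrable. By the Cauchy–Schwarz inequality, so are the variables $WY_n$. Hence $\mathbb E[WY_n]\to\mathbb EZ\,\mathbb EY=0$ along the subsequence, a contradiction. ∎
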